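# Re-Solved Booking Limits and Bid Prices Can Have Any Regret Exponent Between 1/2 and 1 in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Booking limits and bid prices obtained by re-solving the deterministic linear program are known to lose revenue of order at least $\sqrt{k}$ on a single leg, where $k$ is the scale of the problem. We show that on a network the exponent can depend continuously on demand. We exhibit a network with four resources and ten products, each using one unit of at most two resources, and find the exact order of regret on an open set of nondegenerate instances. When the program is re-solved after every fixed number of requests, partition booking limits, additive bid prices, and certainty equivalent bid prices have the same order of regret. It is $k^{\alpha/2}$, $k/\log k$, or $k$, according to whether an explicit function $\alpha$ of three demand rates is below, at, or above 2. Varying one demand rate, with capacity adjusted to match, produces every exponent in $(1/2,1)$. For partition booking limits we also find the dependence on frequency: if $\alpha<2$, then $N$ re-solves, equally spaced in the number of requests, give regret of order $\sqrt{k}\,N^{(\alpha-1)/2}$ once $N$ exceeds a constant.

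*Subject classifications:* revenue management; reoptimization; booking limits; bid prices; reflected random walks.

## 1. Introduction

In network revenue management (RM), a firm holds fixed stocks of several resources and must accept or reject Poisson requests for products with fixed fares. The standard planning tool is the deterministic linear program (DLP), which replaces future demand by its mean. Its primal solution can be used as booking limits and its dual solution as bid prices. Both can be refreshed by re-solving during the selling horizon. Performance is measured by the regret against the hindsight optimum as demand and capacity grow with a scale $k$.

The known results for these controls center on the rate $\sqrt k$. Cooper (2002) showed that static booking limits have $O(\sqrt k)$ regret and gave an example in which re-solving lowers revenue. Talluri and van Ryzin (1998) obtained the same rate for static bid prices with continuously distributed fares. Jasin and Kumar (2013) proved that, on a single leg, no re-solving schedule brings booking limits or additive bid prices below order $\sqrt k$. They conjectured the same for networks, and their network simulations show roughly square-root growth.

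Other ways of using the DLP do better. Probabilistic admission gives $o(\sqrt k)$ regret with one re-solve (Reiman and Wang 2008). With frequent re-solving it gives $O(1)$ regret on nondegenerate instances (Jasin and Kumar 2012) and $\Theta(\sqrt k)$ regret in the worst case (Bumpensanti and Wang 2020). Thresholding gives $O(1)$ without nondegeneracy (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Other rates have appeared in richer models. A spectrum of exponents *below* $1/2$ arises from continuous reward distributions with thin mass near a cutoff (Besbes et al. 2025, Zhang 2026). Chen (2026) obtains linear regret for frequent re-solving in a model with an endogenous Markov state and a degenerate LP.

This leaves open whether the exponent $1/2$ is a property of re-solved booking limits and bid prices at all. If these controls are asymptotically optimal on a nondegenerate instance with finitely many products, must their regret be $O(\sqrt k)$? We show that it need not be, and that *every* exponent in $(1/2,1)$ occurs on one small network with fixed fares. Along a one-parameter family of instances, indexed by a demand rate $\mu>0$, the regret under re-solving at every request is

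$$\Theta(k^{\gamma}),\qquad \gamma=\frac{\pi}{4\arctan\sqrt{1+2\mu}}.$$

For $\mu=1$ this is $\Theta(k^{3/4})$. Other demand rates on the same network give $\Theta(k/\log k)$ and $\Theta(k)$. All our upper and lower bounds match up to constants. We are not aware of an earlier determination of the regret of these re-solved controls on a network.

The exponent comes from the geometry of the DLP. Re-solving turns the capacity surplus into a random walk that is reflected obliquely in a planar wedge, and the regret is comparable to the total amount of reflection. Our $\alpha$ is the parameter that Varadhan and Williams (1985) introduced for Brownian motion in a wedge. For $1<\alpha<2$, that process is not a semimartingale (Williams 1985), and its reflection term has variation index $\alpha$ (Lakner et al. 2019). We borrow the harmonic function of Varadhan and Williams. We also borrow its use as a Lyapunov function for random walks from Aspandiiarov et al. (1996); see also Menshikov et al. (2020). Our walk can leave the wedge, and we need sharp estimates that are uniform in the re-solving frequency, so we prove them directly.

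We describe the model in §2 and the controls in §3. The results for booking limits are in §4 and those for bid prices in §5. In §6 we explain the exponent informally, and §7 discusses limitations. All proofs are in the electronic companion that follows the references.

## 2. Model, Setting, and Assumptions

### 2.1. Model

Product $j$ has fare $f_j$ and resource consumption vector $a_j$. Its requests form a Poisson process of rate $\lambda_j>0$, independent across products, and $\Lambda_j(s,t)$ counts them in $[s,t)$. The $k$th problem has horizon $[0,k]$ and initial capacity $kC$. This is equivalent to a unit horizon with rates $k\lambda$.

### 2.2. The Deterministic Problem and Expected Regret

Let $C(t)$ be the capacity remaining just before time $t$. The DLP at time $t$ is

$$J(t,C(t))=\max\Big\{\sum_j f_jY_j:\ \sum_j a_jY_j\le C(t),\ \ 0\le Y\le (k-t)\lambda\Big\}.$$

We write $Y(t)$ for an optimal solution and $V(t)$ for an optimal dual vector of the capacity constraints. The hindsight revenue $R_H$ is the value of the same program with capacity $kC$ and demand bounds $\Lambda(0,k)$. A control that earns $R$ has expected regret $\mathbf E[R_H-R]$.

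### 2.3. The Network

There are four resources and ten products. Each product uses one unit of every resource listed for it in Table 1. We call products 1–5 *discount* and products 6–10 *premium*.

**Table 1.** The products.

| Product $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Resources | 1 | 2, 3 | 4 | 1, 2 | 3, 4 | 1, 2 | 3, 4 | 2, 4 | 4 | 1 |
| Fare $f_j$ | 100 | 150 | 100 | 200 | 200 | 210 | 210 | 220 | 130 | 180 |

**Assumption 1.** $C=\sum_{j\le5}Y_ja_j+\sum_{j\ge6}\lambda_ja_j$, where $Y_2=0$ and $0<Y_j<\lambda_j$ for $j=1,3,4,5$.

**Assumption 2.** $Y_3/\lambda_3<Y_1/\lambda_1$ and $\lambda_3>\max(\lambda_1,\lambda_2)$.

Under Assumption 1 the initial DLP has a unique, nondegenerate solution, with $V(0)=(100,100,100,100)$. It accepts all premium demand and $kY_j$ units of discount product $j$. Since $a_1,a_3,a_4,a_5$ form a basis of $\mathbb R^4$, the two assumptions define an open set of pairs $(\lambda,C)$.

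### 2.4. The Exponent

Put $\omega=\sqrt{\lambda_8\lambda_9+\lambda_9\lambda_{10}+\lambda_{10}\lambda_8}$ and

$$\delta_1=\arctan\frac{\omega}{\lambda_9},\quad \beta=\arctan\frac{\omega}{\lambda_{10}},\quad \delta_2=\arctan\frac{\omega}{2\lambda_8+\lambda_{10}},\qquad \alpha=\frac{\pi-\delta_1-\delta_2}{\beta}.$$

We check in EC.3 that $\alpha>1$, and that $\alpha-2$ has the sign of $\lambda_{10}-2\lambda_8-\lambda_9$. Define

$$\rho(n)=\begin{cases}n^{\alpha/2}&\text{if }\lambda_{10}<2\lambda_8+\lambda_9,\\ n/\log n&\text{if }\lambda_{10}=2\lambda_8+\lambda_9,\\ n&\text{if }\lambda_{10}>2\lambda_8+\lambda_9.\end{cases}$$

## 3. Control Definitions

We use the controls and the schedule of Jasin and Kumar (2013). Fix an integer $\theta\ge1$. Let $t_0=0$, and let $t_i$ be the arrival time of the $(i\theta)$th request. The DLP is solved at $t_i$, before that request is served, and the solution governs *epoch* $i$, the interval $[t_i,t_{i+1})$. All sales are subject to capacity.

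### 3.1. Booking Limits

*Partition booking limit control* (PBLC) accepts requests as long as the sales $z_j$ in the current epoch remain at most $Y_j(t_i)$ for each $j$.

*Nested booking limit control* (NBLC) instead imposes a collection of inequalities $\sum_{j\in S}w_{S,j}z_j\le\sum_{j\in S}w_{S,j}Y_j(t_i)$ with positive weights. The collection may change between epochs. We require it to include the individual limit $z_j\le Y_j(t_i)$ whenever $Y_j(t_i)<\lambda_j(k-t_i)$.

### 3.2. Bid Prices

*Additive bid price control* (ABPC) accepts product $j$ during epoch $i$ if $a_j^\top V(t_i)\le f_j$. When the dual solution is not unique, any nonanticipating selection is allowed.

*Certainty equivalent bid price control* (CEBPC), due to Bertsimas and Popescu (2003), accepts product $j$ if $J(t_i,C(t_i))-J(t_i,C(t_i)-a_j)\le f_j$.

## 4. Analysis of Booking Limit Controls

Our first result gives the regret of PBLC jointly in the scale and the re-solving frequency.

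**Theorem 1.** *Consider the network of Table 1 under Assumptions 1 and 2. There is a constant $M$, independent of $k$ and $\theta$, such that whenever $1\le\theta\le k/M$,*

$$M^{-1}\sqrt\theta\,\rho(k/\theta)\ \le\ \mathbf E[R_H-R_{PBLC}]\ \le\ M\sqrt\theta\,\rho(k/\theta).$$

The number $N$ of re-solves is of order $k/\theta$. For $\alpha<2$, the regret is therefore of order $\sqrt k\,N^{(\alpha-1)/2}$. The control is then asymptotically optimal at all these frequencies, but it is worse than the static control by a power of $N$.

**Corollary 1.** *In the network of Table 1, let $\lambda_8=\mu>0$ and $\lambda_3=2$, let all other rates be 1, and let $C=(3,\ \frac32+\mu,\ \frac32,\ 3+\mu)$. For fixed $\theta$, PBLC has regret $\Theta(k^\gamma)$ with $\gamma=\pi/(4\arctan\sqrt{1+2\mu})$. As $\mu$ ranges over $(0,\infty)$, $\gamma$ ranges over all of $(1/2,1)$.*

Indeed, the assumptions hold with $Y_1=Y_3=Y_4=Y_5=1/2$. We have $\delta_1=\beta=\arctan\sqrt{1+2\mu}$ and $\delta_2=\pi/2-\beta$, so $\alpha=\pi/(2\beta)$.

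Within our assumptions, the exponent does not depend on the capacities or on discount demand. It depends only on the ratios of three premium rates, although the initial DLP accepts all of that demand. Nesting does not change it either.

**Theorem 2.** *Consider the network of Table 1 under Assumptions 1 and 2, and fix $\theta$. Every NBLC as defined in §3.1 has regret $\Theta(\rho(k))$ as $k\to\infty$, with constants independent of the nesting.*

## 5. Analysis of Bid Price Controls

Bid prices impose no quantity limit within an epoch, and the dual solution is not unique when the DLP becomes degenerate. Neither difference affects the order of regret.

**Theorem 3.** *Consider the network of Table 1 under Assumptions 1 and 2, and fix $\theta$. Both ABPC and CEBPC have regret $\Theta(\rho(k))$ as $k\to\infty$. For ABPC, the constants are independent of the selection of dual solutions.*

Corollary 1 thus applies to both bid price controls, and neither has a general $O(\sqrt k)$ guarantee on networks with fixed fares. On the other hand, all four controls have the same order of regret here. This agrees with the view of Jasin and Kumar (2013) that frequent re-solving erases the differences between them.

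**Remark 1.** The proofs use the fares only through the face structure of a simple polytope (see EC.1). Theorems 1–3 therefore hold, with the same $\alpha$, for all fares in a neighborhood of those in Table 1.

## 6. Explaining the Exponent

This section is informal and is not used in the proofs.

Each control sells its discount allocations greedily and exhausts them well before the horizon ends. From then on, remaining capacity is close to expected premium demand, so the DLP is nearly degenerate even though it began nondegenerate.

Whether products 1, 2, and 3 are open depends on a two-dimensional projection $x$ of the gap between capacity and expected premium demand. Inside a certain wedge all three are closed, and $x$ moves as a mean-zero random walk driven by products 8, 9, and 10. Crossing one side of the wedge opens product 1, and crossing the other opens product 2. The resulting sales push $x$ back obliquely, toward the corner. Behind the corner, product 3 opens.

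One sale each of products 1, 2, and 3 leaves $x$ unchanged. These sales use one unit of every resource and earn 350, whereas products 4 and 5 would earn 400 from the same units. Each such cycle loses revenue.

In coordinates in which the noise is isotropic, the wedge has angle $\beta$ and Varadhan–Williams parameter $\alpha$. For $\alpha<2$, the durations of Brownian excursions from the corner have tail exponent $\alpha/2$ (Williams 1987). One should therefore expect about $k^{\alpha/2}$ visits to the corner, each with a constant loss. The demand rates enter because they determine the isotropic coordinates, and hence the angles.

## 7. Concluding Remarks

On a network, re-solved booking limits and bid prices have no characteristic rate of regret. The loss is caused by the controls, since bounded regret is attainable on the same instances (Jasin and Kumar 2012, Vera and Banerjee 2021).

Our results concern one network, and we do not classify general instances. The dependence on frequency is established only for PBLC. We also prove only that the four controls have the same *order* of regret, which is weaker than the $O(1)$ differences conjectured by Jasin and Kumar (2013). It would be useful to know whether a continuum of exponents also occurs on line and hub-and-spoke networks, and whether the exponent of a general network can be computed from its data.

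---

# Electronic Companion

We prove Theorems 1–3 together. Set $d=0$ for PBLC and $d=\theta$ for the other controls. The positive constants $c$ and $M$ may change from line to line. These constants, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $\lambda$, $C$, and $d$. For PBLC they are therefore independent of $\theta$. We write $\bar\lambda=\sum_j\lambda_j$ and $u^\pm=\max(\pm u,0)$.

## EC.1. The Re-Solved DLP

Define the *surplus* $\xi$ and its planar projection $x$ by

$$\xi=C(t)-(k-t)\sum_{j\ge6}\lambda_ja_j,\qquad x=B\xi=\big(\xi^{(1)}-\xi^{(2)}+\xi^{(3)}-\xi^{(4)},\ \xi^{(3)}-\xi^{(4)}\big).$$

Let $b_j=Ba_j$ for $j=1,2,3$ and $b_j=-Ba_j$ for $j=8,9$. In cyclic order, these vectors are

$$b_1=(1,0),\quad b_8=(2,1),\quad b_9=(1,1),\quad b_2=(0,1),\quad b_3=(-1,-1).$$

They cut the plane into five closed cones. Let $W=\operatorname{cone}(b_8,b_9)$. For $j\le 3$, let $S_j$ be the union of the two cones that contain $b_j$.

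Every $x$ is uniquely $\sum_j y_jb_j$ with $y\ge0$ supported on a cyclically adjacent pair. The kernel of $B$ is spanned by $a_4=a_6$ and $a_5=a_7$. So, with $q_j=y_j$ for $j\le3$, there are unique $q_4,q_5$ such that

$$\xi=\sum_{j\le5}q_ja_j-y_8a_8-y_9a_9.\tag{1}$$

Put $y_4=q_4^+$, $y_6=q_4^-$, $y_5=q_5^+$, $y_7=q_5^-$, and $y_{10}=0$. Each $y_j$ is a Lipschitz, positively homogeneous function of $\xi$.

Fix a constant $L\ge1+\sup_{\xi,j,l}|y_j(\xi-a_l)-y_j(\xi)|$. Call an epoch that starts at time $t$ *regular* if

$$y_j(\xi)+L\theta\le\lambda_j(k-t)\quad\text{for all }j.$$

**Lemma EC.1.** *At the start of a regular epoch, the DLP has the unique solution $Y_j(t)=y_j$ for $j\le5$ and $Y_j(t)=\lambda_j(k-t)-y_j$ for $j\ge6$. This solution uses all capacity. Each control accepts every premium request in the epoch. If the epoch has $\Lambda_j$ requests and $z_j$ sales of product $j\le5$, then*

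$$\min(\lfloor y_j\rfloor,\Lambda_j)\le z_j\le\min(y_j+d,\Lambda_j),\tag{2}$$

$$z_j>0\ \Longrightarrow\ x\in S_j\ \text{ (for } j\le3),\qquad z_j>0\ \Longrightarrow\ q_j\ge0\ \text{ (for } j=4,5).\tag{3}$$

*Proof.* Let

$$\mathcal V=\{v:\ a_j^\top v\ge f_j\text{ for }j\le5,\ \ a_j^\top v\le f_j\text{ for }j\ge6\}.$$

Use the coordinates $p_1=v_1-100$, $p_2=v_4-100$, $g=v_1+v_2-200$, and $h=v_3+v_4-200$. Constraints 4–7 say $g,h\in[0,10]$. Constraints 1, 8, 9, 2, 3 say, respectively,

$$p_1\ge0,\quad p_2-p_1\le20-g,\quad p_2\le30,\quad p_1+p_2\le50+g+h,\quad p_2\ge0.$$

For each $(g,h)$ they define a pentagon whose edges appear in this cyclic order. Its vertices are

$$(0,0),\quad(0,20-g),\quad(10+g,30),\quad(20+g+h,30),\quad(50+g+h,0).$$

Constraint 10, which says $p_1\le80$, is never tight, and $v>0$ throughout $\mathcal V$.

Suppose only that $y_j\le\lambda_j(k-t)$ for all $j$. By (1), the proposed solution is feasible and uses all capacity. The two cyclic orders agree, so some vertex of $\mathcal V$ has exactly four tight constraints, including every $j$ with $y_j>0$. This vertex is complementary to the proposed solution, so both are optimal. The other six products have nonzero reduced fares, all prices are positive, and the four tight columns are independent. Hence the primal optimum is unique.

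In a regular epoch $Y_j(t)\ge L\theta$ for $j\ge6$, and every resource is used by a premium product. There are at most $\theta$ requests, so neither capacity nor a premium limit causes a refusal.

*PBLC and NBLC.* PBLC sells $\min(\lfloor y_j\rfloor,\Lambda_j)$ units of product $j\le5$. NBLC does the same, because it imposes these five individual limits and $z\le Y(t)$ implies all its other inequalities.

*ABPC.* By complementary slackness, every optimal dual lies in $\mathcal V$ and is tight at every $j$ with $y_j>0$. Thus all premium products are open, and discount product $j$ is open exactly when constraint $j$ is tight. This gives (2), since $\Lambda_j\le d$. Two edges of the pentagon can be tight together only if they are adjacent. Constraints 4 and 6 cannot both be tight, nor can 5 and 7. This gives (3).

*CEBPC.* If $Y_j(t)\ge1$, removing one unit of $j$ gives a feasible solution for capacity $C(t)-a_j$, so $j$ is open. Conversely, suppose $j\le5$ is open. By the choice of $L$, our formula also gives the optimum at capacity $C(t)-a_j$, and adding one unit of $j$ to it respects the demand bound. Because $j$ is open, the result is optimal at $C(t)$. Uniqueness gives $y_j\ge1$. So $j\le5$ is open exactly when $y_j\ge1$, which implies (2) and (3). ∎

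## EC.2. Reduction to Sales of Products 1, 2, and 3

From now on, $k/\theta$ exceeds a sufficiently large constant. Epoch 0 is then regular, since its surplus is $k\sum_{j\le5}Y_ja_j$.

Extend the arrival processes to $[0,\infty)$ and define an auxiliary system. It follows the actual control until the first irregular epoch, completing any epoch that runs past time $k$. From then on it ignores capacity, accepts all premium requests, and sells $\min(\lfloor y_j\rfloor,\Lambda_j)$ units of each discount product. Thus (2) and (3) hold in every epoch.

Let $\xi_i,x_i,\Lambda_{ij},z_{ij}$ refer to epoch $i$ of this system. Write $y_j(i)=y_j(\xi_i)$, $q_j(i)=q_j(\xi_i)$, and $Z_j(i)=\sum_{l<i}z_{lj}$. Then

$$x_{i+1}=x_i-\sum_{j\le3}z_{ij}b_j+\eta_i=x_i^\circ-e_i+\eta_i,\tag{4}$$

where

$$\eta_i=\sum_{j\ge6}\big(\lambda_j(t_{i+1}-t_i)-\Lambda_{ij}\big)Ba_j,\qquad e_i=\sum_{j\le3}(z_{ij}-y_j(i))^+b_j .$$

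The point $x_i^\circ$ has coefficients $(y_j(i)-z_{ij})^+$ for $j\le3$ and the same $y_8,y_9$ as $x_i$. By (2), $|e_i|\lesssim d$.

Let $N=\lfloor\bar\lambda k/\theta\rfloor$ and

$$\Xi=1+d+\max_j\sup_{t\le\max(k,t_N)}|\Lambda_j(0,t)-\lambda_jt|.$$

The stopping time $\max(k,t_N)$ has mean at most $2k$, so Doob's inequality gives $\mathbf E\,\Xi\lesssim\sqrt k$. Also, $t_i=i\theta/\bar\lambda+O(\Xi)$ for $i\le N$. Put

$$U_i=Z_2(i)+y_2(i)+y_8(i)+y_9(i),\qquad \bar U_i=\Xi+\max_{l\le i}U_l .$$

By (4), $x_{i+1}=x_i^\circ+O(\Xi)$ for $i<N$, and hence $|U_{i+1}-U_i|\lesssim\Xi$.

Let $\nu$ be the first $i\ge1$ such that $y_1(i)<1$, or a request for product 1 was refused in epoch $i-1$, or $i=N$. Let $P_i$ be the total sales of products 1, 2, and 3 in epochs $\nu,\dots,i-1$, with $P_i=0$ for $i\le\nu$.

**Lemma EC.2.** *The following hold on every sample path, for all $i\le N$.*

*(a) $|Z_j(i)+q_j(i)-kY_j|\lesssim\Xi+U_i$ for $j\le5$.*

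*(b) $y_j(i)\le(kY_j-\lambda_jt_i)^++M\bar U_i$ for $j\le5$, and $y_j(i)\lesssim\bar U_i$ for $j\ge6$.*

*(c) $\bar U_\nu+|x_\nu|\lesssim\Xi$ and $t_\nu\le kY_1/\lambda_1+M(\Xi+\theta)$.*

*(d) $\bar U_i\asymp\Xi+P_i$.*

*Proof.* (a) All premium requests are accepted, so $\xi_i=\sum_{j\le5}(kY_j-Z_j(i))a_j+O(\Xi)$. Compare this with (1) and use the independence of $a_1,a_3,a_4,a_5$. The case $j=2$ is immediate.

(b) Let $j\le5$. If no request for $j$ was refused before epoch $i$, then $Z_j(i)\ge\lambda_jt_i-\Xi$. If one was refused in epoch $l<i$, then (2) and (a) give

$$Z_j(i)\ge Z_j(l)+q_j(l)-1\ge kY_j-M\bar U_i.$$

In both cases (a) yields the bound on $y_j(i)=q_j(i)^+$.

If $j\in\{4,5\}$ is sold in epoch $l$, then (2) and (3) give $Z_j(l+1)\le Z_j(l)+q_j(l)+d$. Applying this at the last such sale gives $Z_j(i)\le kY_j+M\bar U_i$. By (a), $q_j(i)\ge-M\bar U_i$. This bounds $y_6$ and $y_7$. The bounds on $y_8,y_9,y_{10}$ are immediate.

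(c) For $i<\nu$ we have $y_1(i)\ge1$. Hence $x_i\notin S_2$, so $Z_2(\nu)=0$. For these $i$ we also have $U_i=y_8(i)$, at most one of $y_8(i),y_3(i)$ is positive, and

$$y_8(i)-y_3(i)=x_i^{(2)}=Z_3(i)-kY_3+O(\Xi).$$

If product 3 is sold in epoch $i<\nu$, then $y_8(i)=0$ by (3). So $Z_3(i+1)\le Z_3(i)+y_3(i)+d\le kY_3+M\Xi$. Thus $Z_3(\nu)\le kY_3+M\Xi$, and the display gives $U_i\lesssim\Xi$ for $i<\nu$. One more step gives $\bar U_\nu\lesssim\Xi$.

Next, $y_1(\nu)\lesssim\Xi$ in each of the three cases that define $\nu$. The first case is trivial. After a refusal, $z_{\nu-1,1}\ge y_1(\nu-1)-1$ and (4) applies. If $\nu=N$, use (b) and $Y_1<\lambda_1$.

By (a), $\lambda_1t_\nu\ge Z_1(\nu)-\Xi\ge kY_1-M\Xi$. Since $Y_3/\lambda_3<Y_1/\lambda_1$, part (b) gives $y_3(\nu)\lesssim\Xi$. Hence $|x_\nu|\lesssim\Xi$.

Finally, $\lambda_1t_{\nu-1}-\Xi\le Z_1(\nu-1)\le kY_1+M\Xi$ and $t_\nu-t_{\nu-1}\lesssim\theta+\Xi$. This gives the bound on $t_\nu$.

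(d) By (c), we may assume $i>\nu$. By (4) and (c), $|x_i|\lesssim\Xi+P_i$, and also $Z_2(i)\le P_i$. Since $P_i$ is nondecreasing, $\bar U_i\lesssim\Xi+P_i$. Conversely, applying (a) at $i$ and at $\nu$ gives $Z_j(i)-Z_j(\nu)\le y_j(\nu)+M\bar U_i\lesssim\bar U_i$ for $j\le3$. ∎

Fix constants $\tau',\tau$ with $Y_1/\lambda_1<\tau'<\tau<1$.

**Lemma EC.3.** *On every sample path, the revenue $R$ of the actual control satisfies*

$$cP_{\lfloor\tau N\rfloor}-M\Xi\ \le\ R_H-R\ \le\ M(P_N+\Xi).$$

*Proof.* Let $\sigma$ be the largest $i\le N$ such that epochs $0,\dots,i$ are all regular. Then $t_\sigma<k$, and the actual and auxiliary systems agree before $t_\sigma$.

For $t\le k$ we have $(kY_j-\lambda_jt)^+\le Y_j(k-t)$. By Lemma EC.2(b), epoch $i\le N$ is therefore regular whenever $k-t_i\ge M(\bar U_i+\theta)$. If $\sigma<N$, this inequality fails at $\sigma+1$. The one-step bounds on $U_i$ and $t_i$ then give

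$$k-t_\sigma\lesssim\bar U_\sigma+\theta .\tag{5}$$

If $\sigma=N$, (5) follows from the definition of $N$.

Changing the demand bounds of the DLP by $O(\Xi)$ changes its value by $O(\Xi)$. In particular, $R_H=J(0,kC)+O(\Xi)$. For $i\le\sigma$, let $\hat J_i$ be the revenue earned before $t_i$ plus $J(t_i,C(t_i))$. The same observation gives $R\le\hat J_i+M\Xi$.

Past sales and $Y(t_i)$ together consume exactly $kC$, as does $Y(0)$. When comparing their values, we may therefore replace each fare by $f_j-a_j^\top V(0)$. This gives

$$R_H-\hat J_i=50\big(Z_2(i)+y_2(i)\big)+10y_6(i)+10y_7(i)+20y_8(i)+30y_9(i)+O(\Xi).\tag{6}$$

*Lower bound.* Applying (6) at every $i\le\sigma$ gives $R_H-R\ge c\bar U_\sigma-M\Xi$. If $\sigma\ge\lfloor\tau N\rfloor$, use Lemma EC.2(d). Otherwise $k-t_\sigma\ge(1-\tau)k-M\Xi$. Then (5) gives $\bar U_\sigma\gtrsim k\gtrsim N\theta\ge P_{\lfloor\tau N\rfloor}$.

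*Upper bound.* By (6) and Lemma EC.2(b), $R_H-\hat J_\sigma\lesssim\bar U_\sigma$. By Lemma EC.2(d), it remains to show $\hat J_\sigma-R\lesssim\bar U_\sigma$. If $\theta\le\bar U_\sigma$, this follows from (5), because $\hat J_\sigma-R\le J(t_\sigma,C(t_\sigma))\lesssim k-t_\sigma$.

If $\theta>\bar U_\sigma$, then $d<\theta$, so the control is PBLC. By (5), only $O(\theta)$ requests remain, and hence only $O(1)$ epochs. Consider one of them, $[t,t')$, truncated at $k$. Its sales are $z_j=\min(\lfloor Y_j(t)\rfloor,\Lambda_j(t,t'))$. The vector $Y(t)-z\ge0$ satisfies the capacity constraints at $t'$ and exceeds each demand bound by at most $1+2\Xi$. So

$$J(t,C(t))\le f^\top z+J(t',C(t'))+M\Xi.$$

Summing over the remaining epochs gives $\hat J_\sigma-R\lesssim\Xi$. ∎

## EC.3. The Planar Process

For $i\ge1$, the vector $(\Lambda_{ij})_j$ is multinomial with $\theta$ trials and probabilities $\lambda_j/\bar\lambda$. The length of the epoch is an independent sum of $\theta$ exponentials of rate $\bar\lambda$. Both are independent of $t_i$ and of the history before $t_i$. It follows that $\eta_i$ has mean zero and covariance $\theta\Sigma/\bar\lambda$, where

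$$\Sigma=\lambda_8b_8b_8^\top+\lambda_9b_9b_9^\top+\lambda_{10}b_1b_1^\top .$$

**Proposition EC.1.** *Start (4) from any $x_0$, with independent epochs of the kind just described and nonanticipating sales that satisfy (2) and (3) for $j\le 3$. Let $T_n=\sum_{i<n}\sum_{j\le3}z_{ij}$, and suppose $\lambda_3>\max(\lambda_1,\lambda_2)$. There are constants $\varepsilon,n_0>0$, depending only on $\lambda$ and $d$, such that for $n\ge n_0$:*

*(a) if $|x_0|\le\varepsilon\sqrt{\theta n}$, then $\mathbf E\,T_n\gtrsim\sqrt\theta\,\rho(n)$;*

*(b) for every $x_0$, $\mathbf E\,T_n\lesssim|x_0|+\sqrt\theta\,\rho(n)$.*

### EC.3.1. Normalization and Geometry

In the rest of EC.3, divide $x,y,z,\Lambda,\eta,e$, and $T$ by $\sqrt\theta$. Lengths, angles, gradients, and the Laplacian $\Delta$ refer to the inner product $\langle u,v\rangle=\bar\lambda\,u^\top\Sigma^{-1}v$. The symbols $x^{(1)},x^{(2)}$ still denote the original coordinates.

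Now $\eta$ has identity covariance. It is a normalized sum of independent centered vectors with exponential tails, so each of its moments is bounded uniformly in $\theta$.

We write one step as $x'=x^\circ-e+\eta$, where $|e|\lesssim1$. One-step expectations are conditional on the past. After rescaling, (2) implies

$$\min(y_j-1,\Lambda_j)\le z_j\le\min(y_j+d,\Lambda_j),\qquad \mathbf E\Lambda_j=\sqrt\theta\,\lambda_j/\bar\lambda,\qquad \operatorname{Var}\Lambda_j\le1 .\tag{7}$$

It also implies

$$\mathbf Ez_j\ge c\quad\text{whenever }y_j\ge1.\tag{8}$$

To see (8), note that in the original units the sales are at least $\min(\lfloor\sqrt\theta\rfloor,\Lambda_j)\ge\lfloor\sqrt\theta\rfloor\Lambda_j/\theta$.

A direct computation gives $\det\Sigma=\omega^2$ and

$$\omega^2\,b_1^\top\Sigma^{-1}b_8=\lambda_9,\qquad \omega^2\,b_8^\top\Sigma^{-1}b_9=\lambda_{10},\qquad \omega^2\,b_9^\top\Sigma^{-1}b_2=2\lambda_8+\lambda_{10}.$$

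Each of these three pairs of vectors has determinant 1. So the successive angles between $b_1,b_8,b_9,b_2$ are $\delta_1,\beta,\delta_2$. Their sum is the angle between $b_1$ and $b_2$, which is less than $\pi$. Hence $\alpha>1$.

The addition formula gives $\cot(\pi-\delta_1-\beta)=\lambda_8/\omega$ and $\cot(\beta+\delta_2)=(\lambda_{10}-\lambda_9)/(2\omega)$. The first of these angles minus the second is $(\alpha-2)\beta$. So $\alpha-2$ has the sign stated in §2.4.

Take polar coordinates $(r,\phi)$ with $b_8$ at $\phi=0$ and $b_9$ at $\phi=\beta$. The Varadhan–Williams function

$$H=r^\alpha\sin(\alpha\phi+\delta_1)$$

is harmonic and comparable to $r^\alpha$ on a wedge slightly larger than $W$. Its derivative in the unit direction with angle $\vartheta$ is

$$\alpha r^{\alpha-1}\sin\big((\alpha-1)\phi+\delta_1+\vartheta\big).$$

Thus $\partial_{b_1}H=0$ on the ray through $b_8$, and $\partial_{b_2}H=0$ on the ray through $b_9$. Also, $\partial_vH\gtrsim r^{\alpha-1}|v|$ in $W$ for $v\in W$. Define

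$$s(x)=H(y_8b_8+y_9b_9)^{1/\alpha}.$$

These facts give the following properties.

* **(P1)** The function $s$ is Lipschitz and positively homogeneous, with $s\asymp\min(x^{(1)},x^{(2)})^+$ and $s(x^\circ)=s(x)$.
* **(P2)** On the *side cones* $\operatorname{cone}(b_1,b_8)$ and $\operatorname{cone}(b_9,b_2)$, $s$ is a positive multiple of $x^{(2)}$ and of $x^{(1)}$, respectively. By the two boundary conditions, $s$ is $C^1$ on the open positive quadrant. There, $\partial_vs\gtrsim|v|$ for $v\in W$.
* **(P3)** In $W$, we have $s\asymp|x|$ and $|\nabla s|\asymp1$, and the $l$th derivatives of $s$ are $O(|x|^{1-l})$. Since $s^\alpha$ is harmonic, $\Delta s=-(\alpha-1)|\nabla s|^2/s$.

By (3), none of products 1–3 is sold in the interior of $W$. More generally, if $s(x)>0$, the only possible sales are of product 1 on the first side cone and of product 2 on the second.

### EC.3.2. Proof of Proposition EC.1(a)

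*Step 1: A bound on the drift.* Let $\psi$ be a $C^2$ function with $|\psi'(u)|\lesssim u$ and $|\psi''|\lesssim1$, and put $F=\psi\circ s$. By (P1)–(P3), $\nabla F$ is continuous on the plane and has bounded derivatives inside each cone. So $\nabla F$ is Lipschitz.

We have $F(x^\circ)=F(x)$, $\nabla F(x^\circ)=\nabla F(x)$, and $\langle\nabla F(x),e\rangle=0$. When $s(x)>0$, this follows from (P2). When $s(x)=0$, both gradients vanish. Taylor expansion at $x^\circ$ therefore gives

$$\mathbf E[F(x')-F(x)]\le M.\tag{9}$$

Taking $\psi(u)=u^2$ and $\varepsilon\le1$ gives $\mathbf E\,s(x_i)^2\lesssim n$ for $i\le n$. So we can choose $\ell\asymp\sqrt n$, independent of $\varepsilon$, with $\mathbf P(s(x_i)\le\ell)\ge1/2$ for all $i\le n$.

*Step 2: Time spent near the boundary.* Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let

$$I=\int_1^\infty v^{1-\alpha}\chi(v/\ell)\,dv.$$

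Then $I\gtrsim1$, and $n/I\asymp\rho(n)$ in all three regimes. Define $\psi(0)=0$ and

$$\psi'(u)=(1-\chi(u))\,\frac{u^{\alpha-1}}{I}\int_u^\infty v^{1-\alpha}\chi(v/\ell)\,dv .$$

Since $\alpha>1$, we have $0\le\psi'\le2\ell/I$. We also have $\psi'(u)\lesssim u$: for $u\ge1$, bound the integral by $I$ if $\alpha\le2$ and by $Mu^{2-\alpha}$ if $\alpha>2$. For $u\ge2$,

$$\psi''(u)=(\alpha-1)\psi'(u)/u-\chi(u/\ell)/I.$$

Hence $|\psi''|\lesssim1$ and $|\psi'''(u)|\lesssim1/u$, uniformly in $n$. By (P3), at points of $W$ with $s\ge2$ the function $F=\psi\circ s$ satisfies $\Delta F=-|\nabla s|^2\chi(s/\ell)/I$.

Let $D(x)$ be the distance from $x$ to the complement of $W$, and put

$$h(x)=(1+|x|)^{-1}+(1+D(x))^{-3}.$$

We claim that

$$\mathbf E[F(x')-F(x)]\le-\frac cI\,\mathbf 1\{s(x)\le\ell\}+Mh(x).\tag{10}$$

If $D(x)$ is at most a constant, this follows from (9). If $D(x)$ is large, then $x'=x+\eta$. The remainder after the second-order Taylor expansion is $O(|\eta|^3/|x|)$ when $|\eta|\le D(x)/2$, and it is always $O(|\eta|^2)$. Its mean is therefore $O(|x|^{-1}+D(x)^{-3})$. This proves (10).

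Sum (10) over $i<n$. We have $F\ge0$ and $F(x_0)\lesssim\ell|x_0|/I\lesssim\varepsilon n/I$. For small $\varepsilon$, it follows that

$$\sum_{i<n}\mathbf E\,h(x_i)\gtrsim n/I\asymp\rho(n).\tag{11}$$

*Step 3: From time to sales.* Let $u_1,u_2$ be unit normals to the two sides of $W$, and put

$$G(x)=\sqrt{1+|x|^2}+\sum_{l=1,2}\sqrt{1+\langle u_l,x\rangle^2}.$$

This function is convex and Lipschitz. Choose a constant $K$ such that $\mathbf E[\langle u,\eta\rangle^2;|\eta|\le K]\ge1/2$ for all unit vectors $u$. The first-order Taylor remainder of each term of $G$ is nonnegative. Keeping it only on the event $|\eta|\le K$ gives

$$\mathbf E[G(x+\eta)-G(x)]\gtrsim(1+|x|)^{-1}+\sum_{l=1,2}(1+|\langle u_l,x\rangle|)^{-3}.$$

For the first term of $G$, we used that its Hessian has an eigenvalue $(1+|x|^2)^{-1/2}$ and that its third derivatives are $O(|x|^{-2})$.

The right side is at least $ch(x)$ if $x\in W$, since then $D(x)=\min_l|\langle u_l,x\rangle|$. The same holds if $x\notin W$ and $y_1,y_2,y_3<1$, since $x$ is then within a bounded distance of $\partial W$. In every other case, (8) gives $\mathbf E\sum_{j\le3}z_j\gtrsim h(x)$. As $G$ is Lipschitz, we obtain in all cases

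$$ch(x)\le\mathbf E[G(x')-G(x)]+M\,\mathbf E\sum_{j\le3}z_j .$$

By (4), $\mathbf E\,G(x_n)\lesssim\sqrt n+\mathbf E\,T_n$. Summing and using (11) gives $\rho(n)\lesssim\sqrt n+\mathbf E\,T_n$. Since $\rho(n)/\sqrt n\to\infty$, part (a) follows. ∎

### EC.3.3. Proof of Proposition EC.1(b)

*Step 1: Reduction to an occupation bound.* Let

$$Q(x)=\sqrt{((x^{(1)})^-)^2+((x^{(2)})^-)^2}.$$

Since $y_3=\min(x^{(1)},x^{(2)})^-$, we have $y_3\le Q\le\sqrt2\,y_3$.

For $j=1,2$ we have $x^{(j)}\ge y_j-y_3$. By (7), either $z_3\ge y_3-1$ or $z_3=\Lambda_3$. Hence

$$x'^{(j)}=x^{(j)}-z_j+z_3+\eta^{(j)}\ \ge\ \min\big(-1-d,\ x^{(j)}+\Lambda_3-\Lambda_j\big)+\eta^{(j)} .$$

Because $\lambda_3>\lambda_j$, the variable $\Lambda_3-\Lambda_j+\eta^{(j)}$ has mean at least $c_0\sqrt\theta$ for a constant $c_0>0$. Its variance is bounded. For a real $u$ and a centered variable $\zeta$, we have $\mathbf E[((u+\zeta)^+)^2]\le(u^+)^2+\mathbf E\zeta^2$. Therefore

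$$\mathbf E\,Q(x')^2\le\sum_{j=1,2}\Big(\big((x^{(j)})^--c_0\sqrt\theta\big)^+\Big)^2+M\le\big((Q(x)-c_0\sqrt\theta)^+\big)^2+M .$$

So there is a constant $K_0$ such that, when $Q(x)>K_0$,

$$\mathbf E\,Q(x')\le Q(x)-\tfrac12\min(Q(x),c_0\sqrt\theta)\le Q(x)-c\,\mathbf Ez_3.$$

The last inequality uses (7).

Now suppose $Q(x)\le K_0$. Then $z_3\lesssim1$, and $z_3=0$ if $s(x)>0$. Also $Q(x')\lesssim1+|\eta|$, and by (P1), $Q(x')=0$ unless $1+|\eta|\gtrsim s(x)$. The moment bounds give $\mathbf E[Q(x')+z_3]\lesssim(1+s(x))^{-5}$. Summing over both cases,

$$\mathbf E\,Q(x_n)+\mathbf E\sum_{i<n}z_{i3}\lesssim|x_0|+A_n,\qquad A_n=\sum_{i<n}\mathbf E\big[(1+s(x_i))^{-5};\,Q(x_i)\le K_0\big].$$

Taking expectations in coordinate $j\in\{1,2\}$ of (4) gives

$$\mathbf E\sum_{i<n}z_{ij}\le x_0^{(j)}+\mathbf E\sum_{i<n}z_{i3}+\mathbf E\,Q(x_n).$$

Thus $\mathbf E\,T_n\lesssim|x_0|+A_n$, and it remains to prove $A_n\lesssim\rho(n)$. This is trivial if $\alpha>2$, so assume $1<\alpha\le2$.

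*Step 2: A submartingale.* Let $\kappa=\alpha-1/2$ and $w=3y_8+2y_9$. Then $w\asymp s$, and $w=x^{(1)}+x^{(2)}$ on $W$. For a small constant $\varepsilon_0>0$, now put

$$F=s^\alpha-s^\kappa-\varepsilon_0w^\kappa .$$

In $W$ we have $\Delta s^\alpha=0$, $\Delta s^\kappa=-\frac\kappa2s^{\kappa-2}|\nabla s|^2$, and $|\Delta w^\kappa|\lesssim s^{\kappa-2}$. In the side cones, $\Delta s^\alpha\asymp s^{\alpha-2}$ dominates the other terms. So if $\varepsilon_0$ is small, then in each of the three cones

$$\Delta F\gtrsim s^{\alpha-5/2}\quad\text{for large }s.\tag{12}$$

We next examine the ray through $b_8$. Let $F_0$ be the formula for $F$ on $W$, extended smoothly across this ray. Let $F_1$ be the formula on $\operatorname{cone}(b_1,b_8)$, which depends only on $x^{(2)}$. The two agree on the ray, and $\partial_{b_1}F_1=0$.

Consider a point $u$ within distance $O(|u|^{1/4})$ of the ray, with $|u|$ large. The boundary condition on $H$ gives

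$$\partial_{b_1}F_0(u)\le M|u|^{\alpha-2+1/4}-c\varepsilon_0|u|^{\alpha-3/2}<0 .$$

The direction $b_1$ points out of $W$. So in this region $F=\max(F_0,F_1)$, and $F$ is nonincreasing in the direction $b_1$. The same argument applies at the ray through $b_9$, with $b_2$ in place of $b_1$.

Let $s=s(x)$ be large, let $F_*$ be the formula on a cone containing $x$, and suppose $|\eta|\le s^{1/4}$. We claim that

$$F(x')\ge F(x+\eta)\ge F_*(x+\eta).\tag{13}$$

The second inequality is an equality unless $x+\eta$ lies across one of the two rays. In that case it follows from the representation as a maximum. For the first inequality, suppose product 1 is sold; product 2 is analogous. Then $x'=x+\eta-z_1b_1$ with $z_1\le y_1+d$. Each point of the segment from $x+\eta$ to $x'$ lies in the side cone or within $O(s^{1/4})$ of the ray. So $F$ does not decrease along this segment.

Take a large constant $s_0$ and put $m=(F-s_0^\alpha)^+$. If $m(x)>0$, then $s>s_0$. Use (13) and a third-order Taylor expansion of $F_*$ when $|\eta|\le s^{1/4}$, and use $m(x')\ge0$ otherwise. The truncation errors are smaller than any power of $s$. By (12), for $s_0$ large enough,

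$$\mathbf E[m(x')-m(x)]\ge\tfrac12\Delta F_*(x)-Ms^{\alpha-3}\ge cs^{-2}\qquad\text{if }m(x)>0.\tag{14}$$

If $m(x)=0$, the drift is trivially nonnegative. We also have $1+m\asymp(1+s)^\alpha$, $|\nabla m|\lesssim s^{\alpha-1}$ almost everywhere, and $m(x^\circ)=m(x)$. Hence

$$|m(x')-m(x)|\lesssim(1+s+|\eta|)^{\alpha-1}(1+|\eta|).\tag{15}$$

*Step 3: Leaving the corner.* We show that there is a constant integer $l$ such that

$$\mathbf P\big(m(x_{i+l})\ge1\mid\text{history before epoch }i\big)\ge c\qquad\text{whenever }Q(x_i)\le K_0.\tag{16}$$

The function $s-y_3$ is Lipschitz and does not decrease when $x$ is replaced by $x^\circ$. By (P2) and the formula for $y_3$, it increases by at least $c|v|$ when any $v\in W$ is added to its argument.

Suppose first that $\theta$ exceeds a suitable constant. By the central limit theorem, with probability at least $c$, the vector $\eta$ lies in $W$ and is long enough to outweigh the bounded term $e$.

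For each of the finitely many remaining $\theta$, consider the event that all requests in the epoch are for product 9 and the epoch is very short. This event has positive probability. On it, no discount product is sold and $\eta$ is close to $\sqrt\theta\,b_9$.

In either case, $s-y_3$ increases by at least $c$ with conditional probability at least $c$. A bounded number of consecutive increases makes $s$ large enough that $m\ge1$. This proves (16).

*Step 4: Counting.* Let $\Gamma(u)=\int_0^u(1+v)^{2/\alpha-2}\,dv$ and $\Gamma_n=\Gamma(n^{\alpha/2})$. Then $\Gamma_n\asymp n/\rho(n)$. Define $\Phi(0)=0$ and $\Phi'(u)=(1-\Gamma(u)/\Gamma_n)^+$. Integration by parts gives

$$\sup\Phi=\Gamma_n^{-1}\int_0^{n^{\alpha/2}}u\,\Gamma'(u)\,du\lesssim n/\Gamma_n\asymp\rho(n).$$

Write $m=m(x)$ and $m'=m(x')$. We claim that

$$\Phi(m')-\Phi(m)\ge\Phi'(m)(m'-m)-M(1+|\eta|)^{2\alpha}/\Gamma_n .$$

If $1+|\eta|\le cs$ for a small $c$, then $1+m'\asymp1+m\asymp s^\alpha$. So $|\Phi''|\lesssim s^{2-2\alpha}/\Gamma_n$ between $m$ and $m'$, and (15) gives the claim. Otherwise, (15) gives $|m'-m|\lesssim(1+|\eta|)^\alpha$, and we use $|\Phi''|\le1/\Gamma_n$.

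It follows that $X_i=\Phi(m(x_i))+Mi/\Gamma_n$ is a nonnegative submartingale with $\mathbf E\,X_{n+l}\lesssim\rho(n)$. For large $n$ we have $\Phi'\ge1/2$ on $[0,n^{\alpha/5}]$, because $\Gamma(n^{\alpha/5})/\Gamma_n$ tends to $0$ if $\alpha<2$ and to $2/5$ if $\alpha=2$. We split the contributions to $A_n$ into three groups.

* Steps with $s(x_i)>n^{1/5}$ contribute at most 1 in total.
* At steps with $m(x_i)>0$ and $s(x_i)\le n^{1/5}$, the drift of $X$ is at least $cs(x_i)^{-2}$, by (14). These steps contribute $O(\mathbf E\,X_n)$.
* At steps with $m(x_i)=0$ and $Q(x_i)\le K_0$, the conditional mean of $X_{i+l}-X_i$ is at least $c$, by (16). Since $\sum_{i<n}\mathbf E[X_{i+l}-X_i]\le l\,\mathbf E\,X_{n+l}$, these steps contribute $O(\mathbf E\,X_{n+l})$.

Hence $A_n\lesssim\rho(n)$, which proves part (b). ∎

## EC.4. Proof of Theorems 1–3

We return to the original units. The index $\nu\ge1$ is a stopping time, so Proposition EC.1 applies conditionally to the auxiliary system started from $x_\nu$.

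*Upper bound.* Apply Proposition EC.1(b) with $n=N$. Together with Lemmas EC.2(c) and EC.3, it gives

$$\mathbf E[R_H-R]\lesssim\mathbf E\,\Xi+\mathbf E\,P_N\lesssim\sqrt k+\sqrt\theta\,\rho(N)\lesssim\sqrt\theta\,\rho(k/\theta).$$

*Lower bound.* Let $n=\lfloor(\tau-\tau')N\rfloor-1$, and consider the event

$$\mathcal A=\{\nu\le\tau'N,\ |x_\nu|\le\varepsilon\sqrt{\theta n}\}.$$

This event is determined at the start of epoch $\nu$. By Lemma EC.2(c), it contains $\{\Xi\le\varepsilon'\sqrt k\}$ for a small constant $\varepsilon'>0$, provided $k/\theta$ is large.

For large $k$, the latter event occurs whenever $|\Lambda_j(0,t)-\lambda_jt|\le\varepsilon'\sqrt k/2$ for all $j$ and all $t\le2k$, because this forces $t_N\le2k$. By Donsker's theorem, that event has probability bounded away from zero. So $\mathbf P(\mathcal A)\ge c$.

On $\mathcal A$ we have $\nu+n\le\lfloor\tau N\rfloor$. Proposition EC.1(a) and Lemma EC.3 give

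$$\mathbf E[R_H-R]\ge c\sqrt\theta\,\rho(k/\theta)-M\sqrt k .$$

Since $\rho(u)/\sqrt u\to\infty$, the first term dominates once $k/\theta$ exceeds a constant.

For PBLC, $d=0$ and no constant depends on $\theta$, which proves Theorem 1. For the other controls, $d=\theta$ is fixed, and the nesting and the dual selection entered only through Lemma EC.1. This proves Theorems 2 and 3. ∎
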